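# Mark-Specific Proportional Hazards for Both Patients and Populations: When Refill Doses Must Repeat Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Mark-specific proportional hazards models for recurrent gap times describe how covariates act on the hazard of a refill at each dose, averaged over unobserved patient differences. We ask when the individual patients can obey a model of the same form. Each patient's frailty may be an arbitrary random measure on the dose scale. For continuous covariates and a one-to-one coefficient curve, we show that the population coefficients are the patient-level coefficients shrunk by a dose-specific factor. At extreme points of the curve, any shrinkage forces the frailty to be purely atomic, so patients repeat doses exactly although doses are continuously distributed in the population. Under a further injectivity condition, the only infinitely divisible frailties allowed are stable completely random measures. For these, with a dose-free patient-level baseline, the shrinkage factor equals the probability that the next dose differs from the current one. The geometry is essential: with a single covariate we construct nondegenerate frailties under which both models hold and no dose ever repeats. Exact repeats place a floor under the variance of kernel averages, however many refills a patient contributes.

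## 1 Introduction

Patients who refill opioid prescriptions after surgery differ in how soon they return and in the dose they receive. Recorded covariates explain only part of this variation. Yang, Zeng, Bicket and Li (2025) analyzed such data with a marginal proportional hazards model whose coefficients vary with the dose, treated as a continuous mark. Their method combines the kernel approach of Sun, Gilbert and McKeague (2009) with the gap-time weighting of Huang and Chen (2003). Dependence within a patient is attributed to an unspecified latent variable.

The resulting hazard ratios are population averages, while prescribing decisions concern individuals. We therefore ask which latent variables allow mark-specific proportional hazards to hold at both levels, and how the two sets of coefficients are then related.

Without marks the answer is classical. A positive stable frailty of index $\alpha$ preserves proportionality and multiplies the coefficients by $\alpha$ (Hougaard, 1986a,b). A nondegenerate frailty with finite mean destroys proportionality (Elbers and Ridder, 1982). Aalen and Hjort (2002) and Zhang and Chan (2014) gave other frailty constructions with proportional marginal hazards. For finitely many competing causes, Abbring and van den Berg (2003) studied identification of frailty models, and a recent preprint (arXiv:2508.10577) shows that proportional cause-specific hazards restrict the copula of the latent failure times. None of these works treats a continuum of marks observed repeatedly on one subject. In that setting the frailty is infinite-dimensional, but the marginal model constrains its Laplace functional only along a finite-dimensional family of functions. Such restricted information need not determine a distribution (Cuesta-Albertos, Fraiman and Ransford, 2007), so the classical argument does not extend.

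We show that this information still fixes the relation between the coefficients, and that it can force the frailty to be discrete. Whether it does so depends on the convex geometry of the coefficient curve. For example, suppose that three continuous covariates have linearly independent quadratic coefficient functions. If both models hold, then either there is no frailty at all or patients repeat doses exactly. This conclusion needs no assumption on the form of the frailty distribution, and it is false for a single covariate.

The stable random measures that appear are due to Kingman (1967, 1975). For constant index, their tie probability $1-\alpha$ is well known (Pitman and Yor, 1997). Our contribution is to establish when such measures and such ties are necessary.

Section 2 states the models, the results and their consequences for inference. Section 3 gives examples, and Section 4 discusses limitations. Proofs are collected in the Supplementary Materials.

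## 2 Methodology

### 2.1 Patient-Level and Population-Level Models

For a generic patient, let $Z\in\mathbb R^p$ be the covariate vector, $T_j$ the $j$th gap time, and $V_j\in[0,1]$ the dose at the end of that gap. Write $\langle\mu,f\rangle=\int f\,d\mu$.

A *frailty* is a finite random measure $W$ on $[0,1]$, independent of $Z$. Given $(Z,W)$, the pairs $(T_j,V_j)$ are independent and identically distributed, with mark-specific hazard
$$
\lambda(t,dv\mid Z,W)=a(t,v)\exp\{b(v)^TZ\}\,W(dv). \tag{1}
$$
This includes shared frailties $W(dv)=\xi\,dv$ and arbitrary dose-specific frailty processes $W(dv)=\xi(v)\,dv$. We call the baseline *dose-free* if $a(t,v)=a(t)$.

The population model of Yang et al. (2025) is
$$
\lambda(t,v\mid Z)=\lambda_0(t,v)\exp\{\beta(v)^TZ\},\qquad 0<t\le\tau. \tag{2}
$$
We call $W$ *compatible* if the law of $(T_1,V_1)$ given $Z$, obtained from (1) by integrating out $W$, has hazard (2). Censoring plays no role in this definition.

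Set $A(t,v)=\int_0^ta(s,v)\,ds$, $\Lambda_0(t,v)=\int_0^t\lambda_0(s,v)\,ds$, and
$$
f_{t,z}(v)=A(t,v)e^{b(v)^Tz}.
$$
Let $\mathcal F=\{f_{t,z}:0<t\le\tau,\ z\in\mathbb R^p\}$. For a dose-free baseline we enlarge $\mathcal F$ to $\{se^{b^Tz}:s>0,\ z\in\mathbb R^p\}$.

For continuous functions $c>0$ and $0<\alpha\le1$, the *stable frailty* is
$$
W(dv)=c(v)1\{\alpha(v)=1\}\,dv+\sum_kx_k\delta_{v_k}(dv),
$$
where the $(v_k,x_k)$ form a Poisson process on $\{\alpha<1\}\times(0,\infty)$ with intensity
$$
\frac{c(v)\alpha(v)}{\Gamma\{1-\alpha(v)\}}\,x^{-1-\alpha(v)}\,dv\,dx. \tag{3}
$$
It satisfies $\mathbb Ee^{-\langle W,f\rangle}=e^{-\psi(f)}$, where $\psi(f)=\int_0^1c(v)f(v)^{\alpha(v)}dv$.

### 2.2 Characterization of Compatible Frailties

**Regularity Conditions**

- **(C1)** The functions $b$ and $\beta$ are continuous. The baselines $a$ and $\lambda_0$ are positive and continuous on $(0,\tau]\times[0,1]$. Both $A$ and $\Lambda_0$ are finite and continuous on $[0,\tau]\times[0,1]$.
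- **(C2)** The covariate values at which (2) is required to hold include a nonempty open subset of $\mathbb R^p$.
- **(C3)** The map $v\mapsto\beta(v)$ is one-to-one.
- **(C4)** For each $t\in(0,\tau)$, the map $v\mapsto\beta(v)\Lambda_0(t,v)/\lambda_0(t,v)$ is one-to-one.

Conditions (C3) and (C4) involve only the population model. Both hold if no two doses have positively proportional coefficient vectors. Discrete covariates can be held fixed and absorbed into the baselines, in which case the conditions refer to the continuous ones.

**Theorem 1 (Attenuation):** Under (C1)–(C3), $W$ is compatible if and only if there are continuous functions $c>0$ and $0<\alpha\le1$ such that
$$
\beta(v)=\alpha(v)b(v),\qquad \Lambda_0(t,v)=c(v)A(t,v)^{\alpha(v)}, \tag{4}
$$
and
$$
\mathbb E\big[W(dv)\,e^{-\langle W,f\rangle}\big]=c(v)\alpha(v)f(v)^{\alpha(v)-1}e^{-\psi(f)}\,dv\qquad\text{for all }f\in\mathcal F. \tag{5}
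$$
The stable frailty satisfies (5). A compatible $W$ is nonrandom if $\alpha\equiv1$, and has $\mathbb EW[0,1]=\infty$ otherwise.

At each dose, therefore, the signs and ratios of the coefficients agree at the two levels. Their common scale is not determined by (2): every continuous $\alpha$ with values in $(0,1]$ is realized by $b=\beta/\alpha$, $A=\Lambda_0^{1/\alpha}$ and a stable frailty.

We call a dose $v$ *extreme* if either of the following holds.

- **(a)** Some $e\in\mathbb R^p$ satisfies $\beta(v)^Te=0$ and $\beta(u)^Te<0$ for all $u\ne v$.
- **(b)** The baseline is dose-free, $b$ is one-to-one, and $b(v)$ is an extreme point of the convex hull of $b([0,1])$.

Condition (a) says that some change in the covariates lowers the population hazard at every dose except $v$.

**Theorem 2 (Extreme Doses Must Repeat):** Assume (C1)–(C3), and let $W$ be any compatible frailty. Let $D$ be a Borel set of extreme doses on which $\alpha<1$. Then $W$ is almost surely purely atomic on $D$, and the locations and masses of its atoms there have mean measure (3).

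In particular, if every dose is extreme, then either $W$ is nonrandom and $\beta=b$, or $\Pr(V_1=V_2\mid Z)>0$.

The next result replaces geometry by a sign condition. We call $W$ *nonnegatively correlated at $(t,z)$* if
$$
\operatorname{Cov}\{W(B),W(B')\mid T_1>t,Z=z\}\ge0
$$
for all disjoint Borel sets $B$ and $B'$. These covariances are always finite.

**Theorem 3 (Classification and Repeat Probability):** Assume (C1)–(C4), and let $W$ be compatible.

1. If $W$ is nonnegatively correlated at $(t,z)$, with $0<t<\tau$, then for all Borel sets $B$ and $B'$,
$$
\operatorname{Cov}\{W(B),W(B')\mid T_1>t,Z=z\}=\int_{B\cap B'}c\,\alpha(1-\alpha)f_{t,z}^{\alpha-2}\,dv. \tag{6}
$$
Unless $W$ is nonrandom, it has atoms with positive probability.
2. If $W$ is infinitely divisible, it is the stable frailty with parameters $c$ and $\alpha$.
3. Suppose that the baseline is dose-free, $A(\infty)=\infty$, and $W$ is nonnegatively correlated at $(t,z)$ for all $t\in(0,\tau)$. Then for almost every $v$,
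$$
\beta(v)=\Pr(V_2\ne V_1\mid V_1=v,Z=z)\;b(v). \tag{7}
$$

Part 1 excludes every nondegenerate shared frailty, including the positive stable one. One might now expect repeats to be unavoidable in general. They are not.

**Theorem 4 (Interior Doses Need Not Repeat):** Let $b$ be continuous and one-to-one, let the baseline be dose-free and satisfy (C1), and fix constants $0<\alpha<\gamma<1$. Let $O$ be the set of doses $v$ such that
$$
b(v)=\sum_{l=0}^p\theta_lb(u_l),\qquad\sum_{l=0}^p\theta_l=1,\qquad\min_l\theta_l>\gamma,
$$
for some affinely independent $b(u_0),\dots,b(u_p)$. Then there is a compatible frailty with $\beta=\alpha b$ that is almost surely absolutely continuous on $O$.

If $p=1$ and $\alpha<1/2$, there is such a frailty with a density on all of $[0,1]$. Under it, almost surely no dose is ever repeated.

The construction uses the fact that, for $f\in\mathcal F$, the value $f(v)$ is a weighted geometric mean of the values $f(u_l)$. The effect of spreading an atom near $v$ can then be cancelled exactly by perturbing the masses of atoms near the $u_l$.

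### 2.3 Consequences for Statistical Inference

A second gap identifies the attenuation, whether or not doses repeat.

**Corollary 1 (Identification):** Assume (C1)–(C3) and a dose-free baseline. For any compatible frailty, the shorter of $T_1$ and $T_2$, together with its dose, has mark-specific hazard $2^{\alpha(v)}\lambda(t,v\mid Z)$.

By exchangeability, the law of this pair up to time $t$ is given by $2\Pr(T_1\le t,\ T_1<T_2,\ V_1\in\cdot\mid Z)$. That event is observed for every patient followed for $2t$ time units. Hence $\alpha$ and $b$ are identified under independent censoring.

Repeats also affect kernel smoothing. Let $K$ be a bounded kernel with compact support, and put $K_h(x)=K(x/h)/h$ and $\nu_0=\int K^2$. Let $\pi_z$ be the density of $V_1$ given $Z=z$.

**Corollary 2 (Variance Floor):** Under the assumptions of Theorem 3(3), for $v\in(0,1)$ and $m\ge1$,
$$
\lim_{h\to0}h\operatorname{Var}\Big\{\frac1m\sum_{j=1}^mK_h(V_j-v)\,\Big|\,Z=z\Big\}=\nu_0\pi_z(v)\Big\{1-\alpha(v)+\frac{\alpha(v)}m\Big\}.
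$$

If pairs of doses had a bounded joint density, the last factor would be $1/m$. Here no number of refills is worth more than $1/\{1-\alpha(v)\}$ independent ones.

The derivation of the limiting variance in Yang et al. (2025) uses a joint density for two episodes to discard cross-episode terms. By Theorem 2, no such density exists when all doses are extreme and (1) holds with a nondegenerate frailty. Their sandwich estimator retains the cross-episode products, and Corollary 2 shows why these should be kept even for small bandwidths.

## 3 Examples

**Three covariates.** Let $\beta(v)=(1,v,v^2)^T$, with any baseline satisfying (C1). The contrast $e=-(v^2,-2v,1)^T$ gives $\beta(u)^Te=-(u-v)^2$, so every dose is extreme. The same holds whenever the coordinates of $\beta$ span all quadratics.

The property survives small $C^2$ perturbations. With $e=-\beta(v)\times\beta'(v)$, the function $u\mapsto\beta(u)^Te$ remains strictly concave and has a double zero at $v$.

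**Two covariates versus one.** Take a dose-free baseline and $\alpha\equiv1/3$. If $b(v)=(v,v^2)^T$, every compatible frailty is purely atomic by Theorem 2. If $b(v)=v$, the stable frailty repeats a dose with probability $2/3$, while the frailty of Theorem 4 never does.

**The injectivity conditions.** If $b$ is constant and the baseline is dose-free, Hougaard's shared stable frailty is compatible. Some dependence of the coefficients on the dose is therefore needed to force repeats.

Condition (C4) cannot be dropped from Theorem 3 either. Let $p=1$, $b(v)=(3+v)/2$, $A(t,v)=t^{b(v)}$ and $\phi(y)=\int_0^1y^{b(v)}dv$. This $\phi$ is the Laplace exponent of a spectrally negative Lévy process, so its inverse is the Laplace exponent of a subordinator (Bertoin, 1996, Theorem VII.1). Thus $1/\phi^{-1}$ is completely monotone. It is integrable at zero because $\phi^{-1}(s)\ge s^{2/3}$ for small $s$. Consequently
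$$
\mathbb Ee^{-s\xi}=\exp\Big\{-\int_0^s\frac{dx}{\phi^{-1}(x)}\Big\}
$$
defines an infinitely divisible variable $\xi$. The shared frailty $\xi\,dv$ gives the population hazard $b(v)t^{b(v)-2}e^{\{b(v)-1\}z}$. Here (C1)–(C3) hold, but $\beta\Lambda_0/\lambda_0=t$ does not depend on $v$.

## 4 Discussion

Reading a marginal mark-specific model at the patient level can have strong observable consequences. When the coefficient curve is sufficiently curved, heterogeneous patients must draw their doses from personal discrete distributions. In the setting of Theorem 3(3), the frequency of repeats converts population coefficients into patient-level ones.

Our results concern a time-constant frailty that is independent of the covariates, and they require at least one continuous covariate. Recorded doses lie on a grid, which creates ties for other reasons, so applying (7) to data would require a model for rounding. We have not developed estimators based on Corollary 1 or on (7).

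One mathematical case remains open. For a single covariate and constant $\alpha\in[1/2,1)$, we do not know whether a compatible frailty can be free of atoms. The construction in Theorem 4 needs all barycentric weights to exceed $\alpha$.

## Supplementary Materials: Proofs

Every $f\in\mathcal F$ is bounded away from zero, locally uniformly in its parameters. Hence $W[0,1]^ke^{-\langle W,f\rangle}$ is bounded for each $k$, which justifies the differentiations under the expectation below. Write
$$
\mathbb E_f(\cdot)=\frac{\mathbb E[\,\cdot\;e^{-\langle W,f\rangle}]}{\mathbb Ee^{-\langle W,f\rangle}}.
$$
For $f=f_{t,z}$, this is the conditional expectation given $T_1>t$ and $Z=z$.

### S.1 Proof of Theorem 1 (Attenuation)

Suppose that $W$ is compatible, and put $f=f_{t,z}$. Equating the survival functions and the laws of $(T_1,V_1)$ under the two models gives
$$
S(t\mid z):=\mathbb Ee^{-\langle W,f\rangle}=\exp\Big\{-\int\Lambda_0(t,v)e^{\beta(v)^Tz}dv\Big\}
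$$
and
$$
\mathbb E\big[W(dv)e^{-\langle W,f\rangle}\big]=S(t\mid z)\frac{\lambda_0(t,v)}{a(t,v)}e^{\{\beta(v)-b(v)\}^Tz}dv. \tag{8}
$$
After integration against a continuous function, both sides of (8) are continuous in $t$, so it holds for every $t\in(0,\tau]$. Both sides of both identities are holomorphic in $z$ on the tube $\{\max_v|b(v)^T\operatorname{Im}z|<\pi/3\}$. By (C2), the identities hold for all $z\in\mathbb R^p$.

Compute $\nabla_zS$ from each of its two expressions, using (8) for the first. This yields
$$
\int_0^1\Big\{b(v)\frac{A(t,v)\lambda_0(t,v)}{a(t,v)}-\beta(v)\Lambda_0(t,v)\Big\}e^{\beta(v)^Tz}dv=0\qquad\text{for all }z.
$$
Each coordinate of the left side is the Laplace transform of the image under $\beta$ of a finite signed measure. By (C3), $\beta$ is a homeomorphism onto its range. The expression in braces therefore vanishes almost everywhere, and by continuity everywhere.

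Thus $\beta=\alpha b$, where $\alpha=A\lambda_0/(a\Lambda_0)$ is positive and continuous. It does not depend on $t$ when $\beta(v)\ne0$. This excludes at most one $v$, which is covered by continuity. Integrating $\partial_t\log\Lambda_0=\alpha(v)\,\partial_t\log A$ gives (4), and (8) becomes (5). For a dose-free baseline, analyticity in $s$ extends (5) from $s\le A(\tau)$ to all $s>0$.

Now integrate (5) over an interval and let $t\downarrow0$. The left side is positive and increases, while $f_{t,z}\to0$ uniformly. If $\alpha>1$ on a compact interval, the right side tends to zero, a contradiction. Hence $\alpha\le1$. If $\alpha<1$ on an interval, the right side diverges, so $\mathbb EW[0,1]=\infty$.

If $\alpha\equiv1$, the same limit gives $\mathbb EW(dv)=c(v)\,dv$. Then $\mathbb Ee^{-\langle W,f\rangle}=e^{-\mathbb E\langle W,f\rangle}$, and equality in Jensen's inequality makes $\langle W,f\rangle$ almost surely constant. Apply this to $f_{\tau,z}$ for all rational $z$. Since $b=\beta$ is one-to-one, uniqueness of Laplace transforms gives $W(dv)=c(v)\,dv$.

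Conversely, suppose that (4) and (5) hold. Integrating (5) against $\partial_tf_{t,z}$, and then over time, gives $S(t\mid z)=e^{-\psi(f_{t,z})}$. The population hazard is then $ae^{b^Tz}c\,\alpha f_{t,z}^{\alpha-1}=\lambda_0e^{\beta^Tz}$. Finally, differentiating the Laplace functional $e^{-\psi}$ shows that the stable frailty satisfies (5). ∎

### S.2 Proof of Theorem 2 (Extreme Doses Must Repeat)

Consider the measure $\mu(dv)\Pr(W\in d\mu)$. After multiplication by $e^{-\langle\mu,f_{\tau,0}\rangle}$ it is finite, and by (5) its first marginal is absolutely continuous. Disintegrating and removing that factor gives $\sigma$-finite measures $Q_v$ with
$$
\mu(dv)\Pr(W\in d\mu)=dv\,Q_v(d\mu). \tag{9}
$$
Outside one null set of $v$, (5) gives
$$
\int e^{-\langle\mu,f\rangle}Q_v(d\mu)=c(v)\alpha(v)f(v)^{\alpha(v)-1}e^{-\psi(f)} \tag{10}
$$
for all $f\in\mathcal F$ with rational parameters. This countable family contains uniformly arbitrarily small functions. Dominated convergence therefore extends (10) to all $f\in\mathcal F$, with the same null set.

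Fix $v\in D$ outside the null set. We claim that (10) also holds with $f$ replaced by $f1_{\{v\}}$.

In case (a), (4) gives $b(v)^Te=0>b(u)^Te$ for $u\ne v$. The functions $fe^{kb^Te}$ belong to $\mathcal F$ and decrease to $f1_{\{v\}}$ as $k\to\infty$. Monotone convergence proves the claim.

In case (b), suppose that (10) holds for $f1_B$, for all $f\in\mathcal F$, where $B$ is a closed set containing $v$. This is true for $B=[0,1]$. If $B\neq\{v\}$, then $b(v)$ lies on the relative boundary of the convex hull of $b(B)$. Hence there is a vector $e$ such that $\{b(u)-b(v)\}^Te$ is nonpositive on $B$ and not identically zero there.

Multiply $f$ by $\exp[k\{b-b(v)\}^Te]$, which keeps it in $\mathcal F$, and let $k\to\infty$. We obtain (10) for $f1_{B'}$, where
$$
B'=\{u\in B:\{b(u)-b(v)\}^Te=0\}.
$$
The affine dimension of $b(B')$ is smaller than that of $b(B)$. After at most $p$ steps we reach $\{v\}$, which proves the claim.

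Since $\psi(f1_{\{v\}})=0$, the claim says that
$$
\int e^{-y\mu\{v\}}Q_v(d\mu)=c(v)\alpha(v)y^{\alpha(v)-1}
$$
for all $y$ in an interval. By uniqueness of Laplace transforms, the image of $Q_v$ under $\mu\mapsto\mu\{v\}$ is
$$
\frac{c(v)\alpha(v)}{\Gamma\{1-\alpha(v)\}}x^{-\alpha(v)}dx,
$$
which has no mass at zero. By (9),
$$
\mathbb E\int_D1\big\{W\{v\}=0\big\}\,W(dv)=0,
$$
so $W$ is purely atomic on $D$. Identity (9) weights each atom by its mass $x$, and dividing by $x$ gives (3).

Suppose finally that every dose is extreme. If $\alpha\equiv1$, then $W$ is nonrandom by Theorem 1. Otherwise take $D=\{\alpha<1\}$, a nonempty open set. Then $W$ has atoms with positive probability. Given $(Z,W)$, each atom has positive probability of being the dose in both of the first two episodes. ∎

### S.3 Proof of Theorem 3 (Classification and Repeat Probability)

*Part 1.* Put $f=f_{t,z}$ and $r=a(t,\cdot)/A(t,\cdot)$, so that $\partial_tf=rf$ and $\nabla_zf=bf$. Let $\mathsf C$ be the covariance measure of $fW$ under $\mathbb E_f$. It is a finite symmetric signed measure on $[0,1]^2$.

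For continuous $\varphi$, (5) gives $\mathbb E_f\langle W,\varphi\rangle=\int\varphi\,c\,\alpha f^{\alpha-1}dv$. Differentiate in $t$ or in a coordinate of $z$, and afterwards replace $\varphi$ by $\varphi f$. We obtain
$$
\iint\varphi(v)g(u)\,\mathsf C(dv,du)=\int\varphi g\,c\,\alpha(1-\alpha)f^\alpha dv,\qquad g\in\{r,b_1,\dots,b_p\}. \tag{11}
$$
By (11) and symmetry, the three functions
$$
\frac{\|b(v)\|^2}{r(v)}r(u),\qquad\frac{\|b(u)\|^2}{r(u)}r(v),\qquad b(v)^Tb(u)
$$
have the same integral against $\mathsf C$. Consequently
$$
\iint r(u)r(v)\Big\|\frac{b(u)}{r(u)}-\frac{b(v)}{r(v)}\Big\|^2\,\mathsf C(dv,du)=0. \tag{12}
$$
By (4), $b/r=\beta\Lambda_0/\lambda_0$, so (C4) makes the integrand positive off the diagonal. Nonnegative correlation makes $\mathsf C$ a nonnegative measure there. Hence $\mathsf C$ is carried by the diagonal, and (11) with $g=r$ gives (6).

The mean measure $\mathbb E_fW$ has no atoms. The mass of $\mathsf C$ on the diagonal is therefore $\mathbb E_f\sum_vf(v)^2W\{v\}^2$. By (6), it is positive unless $\alpha\equiv1$.

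*Part 2.* An infinitely divisible finite random measure satisfies
$$
-\log\mathbb Ee^{-\langle W,f\rangle}=\langle w_0,f\rangle+\int(1-e^{-\langle\mu,f\rangle})\,\Pi(d\mu).
$$
Here $w_0$ is a finite measure, and $\Pi$ is a measure on nonzero finite measures that integrates $1\wedge\mu[0,1]$ (Kallenberg, 2017, Chapter 3).

Under $\mathbb E_f$, the covariance of $W(B)$ and $W(B')$ is
$$
\int\mu(B)\mu(B')e^{-\langle\mu,f\rangle}\Pi(d\mu)\ge0.
$$
By Part 1 it vanishes for disjoint sets. Hence $\Pi$-almost every $\mu$ has the form $x\delta_v$, and we regard $\Pi$ as a measure on pairs $(v,x)$.

Put $\varrho(dv,dx)=w_0(dv)\delta_0(dx)+x\,\Pi(dv,dx)$. Then (5) reads
$$
\int_{x\ge0}e^{-xf(v)}\varrho(dv,dx)=c(v)\alpha(v)f(v)^{\alpha(v)-1}dv.
$$
As in Section S.2, we may write $\varrho=dv\,\varrho_v(dx)$. For almost every $v$, the Laplace transform of $\varrho_v$ equals $c(v)\alpha(v)y^{\alpha(v)-1}$ on an interval. This determines $w_0$ and $\Pi$ as those of the stable frailty.

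*Part 3.* Put $m_f(dv)=c\,\alpha f^{\alpha-1}dv$. By (5) and (6),
$$
\mathbb E\big[W(dv)W(du)e^{-\langle W,f\rangle}\big]
=e^{-\psi(f)}\Big[m_f(dv)m_f(du)+\frac{1-\alpha(v)}{f(v)}m_f(dv)\delta_v(du)\Big]
$$
for $f=se^{b^Tz}$ with $s<A(\tau)$. By analyticity, this holds for all $s>0$.

Substituting $s_j=A(t_j)$ in (1) and integrating out the gap times gives
$$
\pi_z(v)=c(v)\alpha(v)e^{\beta(v)^Tz}\int_0^\infty s^{\alpha(v)-1}e^{-\psi(se^{b^Tz})}ds
$$
and
$$
\Pr(V_1\in dv,V_2\in du\mid Z=z)=e^{\{b(v)+b(u)\}^Tz}\int_0^\infty s\,\mathbb E\big[W(dv)W(du)e^{-s\langle W,e^{b^Tz}\rangle}\big]ds.
$$
Combining the last three displays,
$$
\Pr(V_1\in dv,V_2\in du\mid Z=z)=\{1-\alpha(v)\}\pi_z(v)\,dv\,\delta_v(du)+\pi^{(2)}_z(v,u)\,dv\,du. \tag{13}
$$
Both $\pi_z$ and $\pi_z^{(2)}$ are bounded and continuous, because $\min\alpha>0$. Equation (7) follows from (13) and (4). ∎

### S.4 Proof of Theorem 4 (Interior Doses Need Not Repeat)

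We modify the stable frailty by signed perturbations that $\mathcal F$ cannot detect. Undetectable perturbations are the usual source of counterexamples to restricted Cramér–Wold theorems. Here they must also preserve (5) and eventually remove every atom in $O$. The set $O$ is relatively open, and we may assume it is nonempty.

**Step 1: Equivalent laws.** For a finite signed measure $P$ on the space of finite measures on $[0,1]$, define
$$
L_P(f)=\int e^{-\langle\mu,f\rangle}P(d\mu),\qquad M_P(f,dv)=\int\mu(dv)e^{-\langle\mu,f\rangle}P(d\mu).
$$
Write $P\sim P'$ if both transforms agree for all $f\in\mathcal F$.

This relation is preserved by mixing and by adding a fixed measure to $\mu$. It is also preserved by weak limits of probability laws, since $e^{-\langle\mu,f\rangle}$ and $\langle\mu,\varphi\rangle e^{-\langle\mu,f\rangle}$ are bounded and continuous in $\mu$ for continuous $\varphi$. By Theorem 1, it suffices to find a law that is equivalent to a stable frailty and is carried by measures absolutely continuous on $O$.

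**Step 2: Independent atoms.** We use a series representation of LePage type (LePage, Woodroofe and Zinn, 1981). Take the following independent ingredients:

- Poisson points $\sigma_1>\sigma_2>\cdots$ with intensity $\alpha\sigma^{-1-\alpha}d\sigma$;
- variables $Y_i$ with density $\rho(y)=\gamma(1+y)^{-1-\gamma}$ on $(0,\infty)$;
- uniform variables $U_i$ on $[0,1]$.

Put $X_i=\sigma_iY_i$. Since $\alpha<\gamma$, the constant $c=\Gamma(1-\alpha)\mathbb EY_1^\alpha$ is finite. The points $(U_i,X_i)$ are Poisson with intensity (3), so $\sum_iX_i\delta_{U_i}$ is a stable frailty.

Call an interval $I\subset O$ *surrounded* if there are $\gamma'>\gamma$ and nondegenerate compact intervals $B_0,\dots,B_p$, disjoint from one another and from $I$, with the following property. For all $u_l\in B_l$, the points $b(u_l)$ are affinely independent, and for all $w\in I$ the barycentric coordinates $\theta_l(w)$ of $b(w)$ are at least $\gamma'$. By continuity, every point of $O$ has a surrounded neighborhood.

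For each $i$, fix a countable Borel partition of $[0,1]$ into cells of diameter at most $1/i$, each either a surrounded interval or disjoint from $O$. Let $I_i$ be the cell containing $U_i$. Until Step 6 we condition on $(\sigma_i,I_i)_{i\ge1}$. For almost every value of this sequence, each nondegenerate interval contains infinitely many $I_i$, and $\sum_iX_i<\infty$ with conditional probability one.

Fix an integer $N\ge(2p+7)/\gamma$. Let $\chi$ be the gamma density with shape $N$ and scale 1, and choose $\kappa_0>0$ with $\kappa_0\chi\le\rho$. We use two classes of laws for the pairs $(X_i,U_i)$, indexed by a cofinite set.

- Under a *reference law*, all coordinates are independent and $U_i$ is uniform on $I_i$. Each $X_i/\sigma_i$ has density $\rho$, apart from finitely many that have density $\chi$.
- A *tame law* has a density with respect to some reference law. This density depends on finitely many coordinates, is almost everywhere continuous, and lies between two positive constants.

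When using $\sim$, we identify these laws with the laws of $\sum_iX_i\delta_{U_i}$. The conditional stable law is tame.

**Step 3: An inversion bound.** Let $\mathbb H=\{\zeta\in\mathbb C^{p+1}:\operatorname{Re}\zeta_l>0\text{ for all }l\}$. Let $\mathcal D$ stand for any operator $\prod_l(\zeta_l\partial_l)^{j_l}$ with $0\le j_l\le2$.

**Lemma 1.** *Suppose that $\Phi$ is holomorphic on $\mathbb H$, is real for real $\zeta$, and satisfies*
$$
|\mathcal D\Phi(\zeta)|\le\prod_l|\zeta_l|^\gamma(1+|\zeta_l|)^{-2}\qquad\text{for every }\mathcal D.
$$
*Then $\Phi$ is the Laplace transform of a continuous real function $q$ on $[0,\infty)^{p+1}$ with $|q(x)|\le C\prod_l(1+x_l)^{-1-\gamma}$. The constant $C$ depends only on $p$ and $\gamma$.*

*Proof.* Define
$$
q(x)=(2\pi\mathrm i)^{-p-1}\int\Phi(\zeta)e^{\zeta^Tx}d\zeta,
$$
integrating over vertical lines $\operatorname{Re}\zeta_l=\epsilon_l>0$. The integral converges absolutely because $\gamma<1$. By Cauchy's theorem it does not depend on the $\epsilon_l$. If $x_l<0$, letting $\epsilon_l\to\infty$ gives $q(x)=0$.

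For $x\ge0$, choose $\epsilon_l=1/(1+x_l)$. Coordinates with $x_l\le1$ contribute a bounded factor. In each coordinate with $x_l>1$, integrate by parts twice, using $\partial_l^2=\zeta_l^{-2}\{(\zeta_l\partial_l)^2-\zeta_l\partial_l\}$. The resulting factor is at most
$$
Cx_l^{-2}\int_{\mathbb R}|\epsilon_l+\mathrm iy|^{\gamma-2}dy\le C(1+x_l)^{-1-\gamma}.
$$
Fourier inversion now shows that $q$ has Laplace transform $\Phi$. ∎

**Step 4: Spreading one atom.** Put $\kappa=\kappa_0^{p+1}/4$.

**Lemma 2.** *Let $P$ be tame, let $i$ be one of its indices with $I_i\subset O$, and let $\eta>0$. There are a measure $P_1\le P$ with mass in $[\kappa,1/2]$, a finite partition of $I_i$ into intervals, and a signed measure $\Xi$ of total variation at most $\eta$, with the following properties. Let $J$ be the interval of the partition containing $U_i$. Let $\bar P_1$ be the image of $P_1$ when $X_i\delta_{U_i}$ is replaced by $X_i\operatorname{Unif}(J)$. Then:*

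1. *$P_1\sim\bar P_1+\Xi$;*
2. *$P-P_1+\Xi$ is a positive multiple of a tame law;*
3. *under $P_1$, the conditional law of the other atoms given $(X_i,J)$ is one of finitely many tame laws.*

*Proof.* Let $g$ be the density of $P$ with respect to its reference law. Choose helper indices $i_0,\dots,i_p$ with $I_{i_l}\subset B_l$, where the $B_l$ surround $I_i$. Infinitely many indices are available, so we may require that $g$ does not involve them and that their reference densities are of type $\rho$. Write $(x,w)$ for $(X_i,U_i)$ and $(x_l,u_l)$ for $(X_{i_l},U_{i_l})$.

Lower Darboux approximations to $g/2$ converge almost everywhere. We can therefore choose a step function $g_0$ of the same coordinates, with finitely many rectangular pieces, and a constant $x^*<\infty$, such that
$$
\tfrac12\inf g\le g_0\le\tfrac12g
$$
and $g_01\{x\le x^*\}$ has reference expectation at least $1/4$. Let $P_1$ have reference density
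$$
g_0\,1\{x\le x^*\}\prod_{l=0}^p\frac{\kappa_0\chi(x_l/\sigma_{i_l})}{\rho(x_l/\sigma_{i_l})}.
$$
Its mass lies in $[\kappa,1/2]$, and $P-P_1$ has density at least $g/2$.

Partition $I_i$ so that $g_0$ does not depend on $w$ within any interval $J$. Property 3 then holds, with the helpers' reference densities changed to $\chi$. Let $\delta$ be the largest oscillation of the $\theta_l(w)$ within an interval $J$, over all $u_l\in B_l$. By uniform continuity, refining the partition makes $\delta$ arbitrarily small. The constants $C$ below do not depend on the partition.

*The correction.* Fix $x\le x^*$, $J$ and $u_0,\dots,u_p$. For $w\in J$ and $\zeta\in\mathbb H$, put
$$
F_w=\prod_l\zeta_l^{\theta_l(w)},\qquad\bar F=\frac1{|J|}\int_JF_w\,dw,\qquad\Delta_w=e^{-xF_w}-e^{-x\bar F},
$$
$$
G_w=1+\frac{\sigma_iF_w}2,\qquad H=\prod_l(1+\sigma_{i_l}\zeta_l)^{-N}.
$$
Thus $H$ is the Laplace transform of the helper masses under $P_1$. Define
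$$
\Phi_0=\Big(N+1-\frac{2x}{\sigma_i}G_w\Big)G_w^N\Delta_wH,\qquad
\Phi_1=\Big(\frac{2x}{\sigma_i}G_w-N\Big)G_w^{N+1}\Delta_wH.
$$
For $k=0,1$, let $\omega_k$ be the gamma density with shape $N+k$ and scale $\sigma_i/2$. Then
$$
\int e^{-yF_w}\omega_k(y)\,dy=G_w^{-N-k},\qquad\int ye^{-yF_w}\omega_k(y)\,dy=\frac{\sigma_i}2(N+k)G_w^{-N-k-1}.
$$
Direct substitution gives
$$
\sum_{k=0}^1\Phi_k\int y^je^{-yF_w}\omega_k(y)\,dy=x^j\Delta_wH,\qquad j=0,1. \tag{14}
$$

*Size of the correction.* The $\theta_l$ sum to one and lie in $[\gamma',1-\gamma']$. Hence $F_w$ and $\bar F$ have positive real parts. With $\Theta=\prod_l(1+|\zeta_l|)^{1-\gamma}$, we have $|\mathcal DF_w|\le\Theta$ and $|\mathcal D\bar F|\le\Theta$.

Differentiating $\mathcal DF_w$ with respect to the exponents introduces at most one logarithm, which is absorbed because $\gamma'>\gamma$. Therefore
$$
|\mathcal D(\bar F-F_w)|\le C\delta\,\Theta\prod_l|\zeta_l|^\gamma.
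$$
Next write
$$
\Delta_w=x(\bar F-F_w)\int_0^1e^{-x\{yF_w+(1-y)\bar F\}}dy.
$$
The exponential has modulus at most one, and $\mathcal D$ has order at most $2p+2$. It follows that
$$
|\mathcal D\Delta_w|\le C\delta\,\Theta^{2p+3}\prod_l|\zeta_l|^\gamma.
$$
The polynomial factors in $\Phi_k$ have degree at most $N+2$ in $F_w$, and $|\mathcal DH|\le C\prod_l(1+|\zeta_l|)^{-N}$. Thus
$$
|\mathcal D\Phi_k|\le C\delta\prod_l|\zeta_l|^\gamma(1+|\zeta_l|)^{(1-\gamma)(N+2p+5)-N}.
$$
The last exponent is at most $-2$ by the choice of $N$. By Lemma 1, $\Phi_k$ is the Laplace transform of a function $q_k$ with
$$
|q_k(x_0,\dots,x_p)|\le C\delta\prod_l(1+x_l)^{-1-\gamma}. \tag{15}
$$
Dominated convergence in the inversion integral shows that $q_k$ is jointly continuous in its arguments and in $(x,w,u_0,\dots,u_p)$, for $w$ within $J$.

Define $\Xi$ from $P_1$ as follows. Keep all locations and all masses except those with indices $i,i_0,\dots,i_p$. Replace these $p+2$ masses by $(y,x_0,\dots,x_p)$ with signed density
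$$
\sum_{k=0}^1\omega_k(y)q_k(x_0,\dots,x_p),
$$
and integrate out the old masses. Each $\omega_k$ is bounded by a constant multiple of the reference density of $X_i$, whether that density is of type $\rho$ or $\chi$. By (15), $\Xi$ has a reference density bounded in absolute value by $C\delta$. This density involves finitely many coordinates and is almost everywhere continuous. Taking $\delta$ small gives the variation bound and property 2.

*Equivalence.* Fix $x$, $J$, the $u_l$ and all atoms outside $\{i,i_0,\dots,i_p\}$. Under $P_1$, the location $w$ is then uniform on $J$. Let $P^\circ$ be the resulting signed law, under $P_1-\bar P_1-\Xi$, of the measure formed by the $p+2$ selected components.

For $f\in\mathcal F$, put $\zeta_l=f(u_l)$. Since $\log f$ is affine in $b$, we have $f(w)=F_w$. Equation (14) with $j=0$ gives $L_{P^\circ}(f)=0$. With $j=1$ it shows that $M_{P^\circ}(f,\cdot)$ vanishes on $J$, so this measure is carried by the $u_l$.

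Differentiating the identity $L_{P^\circ}(se^{b^Tz})=0$ in $s$ and $z$ now gives
$$
\sum_{l=0}^p\begin{pmatrix}1\\ b(u_l)\end{pmatrix}f(u_l)\,M_{P^\circ}(f,\{u_l\})=0.
$$
By affine independence, each $M_{P^\circ}(f,\{u_l\})$ is zero. Hence $P^\circ\sim0$. Restoring the other atoms and integrating proves property 1. ∎

**Step 5: Iteration.** Letting $s\downarrow0$ in property 1 shows that $\Xi$ has total mass zero. Thus
$$
P\sim\bar P_1+(P-P_1+\Xi)
$$
expresses $P$, up to equivalence, as a mixture of two probability laws.

Start from the conditional stable law and $\mu_0=0$. At stage $n$, apply Lemma 2 with $\eta=2^{-n}$ to the smallest remaining index $i$ with $I_i\subset O$, and proceed as follows.

- With probability equal to the mass of $P_1$, draw $(X_i,J)$ from $P_1$ normalized. Set $\mu_n=\mu_{n-1}+X_i\operatorname{Unif}(J)$, delete the index $i$, and continue with the tame law in property 3.
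- Otherwise set $\mu_n=\mu_{n-1}$ and continue with $P-P_1+\Xi$ normalized.

Only finitely many tame laws can arise at each stage. Let $W_n$ be the sum of $\mu_n$ and a draw from the current tame law. The laws of the $W_n$ are all equivalent. Since $\mathcal F$ contains the positive constants, the law of $W_n[0,1]$ does not depend on $n$. Consequently $\mu_n$ increases to a finite absolutely continuous measure $\mu_\infty$.

Let $k_n$ be the number of atoms spread by stage $n$. Each stage succeeds with conditional probability at least $\kappa$, so $k_n\to\infty$ almost surely. Let $(X_i^{(n)})_{i\ge1}$ list all masses in $W_n$, including those already spread. Spreading changes no mass, so the law of this sequence changes by at most $2^{-n}$ in total variation at stage $n$.

The atoms remaining in $O$ have indices exceeding $k_n$. Their total mass $R_n$ therefore satisfies, for $n\ge m$ and every $k$,
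$$
\Pr(R_n>\epsilon)\le\Pr(k_n<k)+\Pr\Big(\sum_{i>k}X_i^{(m)}>\epsilon\Big)+2^{-m}.
$$
Letting $n$, then $k$, then $m$ tend to infinity shows that $R_n\to0$ in probability.

Let $\mu_n'$ be the restriction of $W_n$ to the closed set $[0,1]\setminus O$. The pairs $(\mu_n,\mu'_n)$ are tight because their total masses are tight. Along a subsequence they converge in law. The first component of the limit is distributed as $\mu_\infty$, and the second is carried by $[0,1]\setminus O$. Their sum is absolutely continuous on $O$, and by Step 1 its law is equivalent to the conditional stable law.

**Step 6: Removing the conditioning.** Equivalence is determined by countably many bounded continuous functionals, and absolute continuity on $O$ is a Borel property. The pairs consisting of a value of $(\sigma_i,I_i)_i$ and a law with the two properties obtained in Step 5 therefore form a Borel set.

By the Jankov–von Neumann theorem, a Borel subset of a product of standard Borel spaces admits a universally measurable selection from its nonempty sections (Kechris, 1995, Theorem 18.1). Mixing the selected laws over $(\sigma_i,I_i)_i$ gives the required frailty.

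Finally, let $p=1$ and $\alpha<1/2$, and choose $\gamma\in(\alpha,1/2)$. The function $b$ is strictly monotone, so for $v\in(0,1)$ the value $b(v)$ is the midpoint of two other values of $b$. Hence $O=(0,1)$. By (5), the frailty puts no mass at $0$ or $1$, so it has a density on $[0,1]$. Given $(Z,W)$, the doses are then independent with a continuous distribution, and almost surely no two coincide. ∎

### S.5 Proofs of Corollaries 1 and 2

Given $(Z,W)$, the shorter of two gaps has twice the hazard (1). Apply (5) to $2f_{t,z}\in\mathcal F$. The population hazard of the shorter gap is
$$
2a(t)e^{b(v)^Tz}c(v)\alpha(v)\{2f_{t,z}(v)\}^{\alpha(v)-1}=2^{\alpha(v)}\lambda(t,v\mid z).
$$
This proves Corollary 1.

For Corollary 2, condition on $Z=z$. The mean of $K_h(V_1-v)$ is bounded, and $h\,\mathbb EK_h(V_1-v)^2\to\nu_0\pi_z(v)$. By (13) and the boundedness of $\pi_z^{(2)}$,
$$
h\,\mathbb E\{K_h(V_1-v)K_h(V_2-v)\}\to\nu_0\pi_z(v)\{1-\alpha(v)\}.
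$$
Summing the $m$ variances and the $m(m-1)$ covariances, and dividing by $m^2$, gives the result. ∎
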